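# The inexact Douglas–Rachford method for absolute value equations converges with any number of LSQR steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu and Han solve the absolute value equation (AVE) $Ax-|x|=b$, with $\|A^{-1}\|\le1$, by a Douglas–Rachford method whose linear subproblems are passed to LSQR. Their analysis requires a small inner tolerance that depends on an unknown error bound constant. We ask how many LSQR steps the unpreconditioned method actually needs. The answer is that any positive number will do, chosen arbitrarily at each outer iteration, provided that LSQR starts from the current iterate. If the AVE is solvable, the iterates are Fejér monotone in the Euclidean norm and converge linearly. Otherwise they escape at linear speed, and their direction converges to a certificate of unsolvability. The proofs rest on a three-point inequality, which shows that a whole run of LSQR behaves like a single gradient step. The same inequality removes the tolerance conditions from two inexact Newton-type methods. With GMRES in place of LSQR, convergence can fail at arbitrarily small relative residuals.

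## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for $x\in\mathbb R^n$ with
$$e(x):=Ax-|x|-b=0,\tag{1.1}$$
where $|x|$ is taken componentwise. Deciding its solvability is NP-hard [13]. If $\|A^{-1}\|<1$, there is exactly one solution [14]. If $\|A^{-1}\|=1$, there may be many or none.

For $\|A^{-1}\|\le1$, Chen, Yu and Han [4] proposed a Douglas–Rachford splitting method. In the unpreconditioned form that they implement ($G=I$ in their notation), it fixes $\gamma\in(0,2)$ and obtains $x^{k+1}$ from the linear system
$$\Theta_k(x):=2A(x-x^k)+\gamma e(x^k)=0.\tag{1.2}$$
Their inexact version accepts any point with $\|\Theta_k(x^{k+1})\|\le\alpha_k\|e(x^k)\|$. Its analysis requires
$$\alpha_k<\frac{\gamma(2-\gamma)}{4\mu\|A\|+2\gamma+1},\tag{1.3}$$
where $\mu$ is an error bound constant for (1.1). The experiments in [4] use LSQR [15] as the inner solver, with $\gamma=1.98$ and $\alpha_k=1/\max\{1,k-10\}$. For this $\gamma$, the bound (1.3) is below $0.008$, whereas $\alpha_k\ge0.025$ throughout the 50 iterations allowed. The method nevertheless works well. This suggests a question about the solver rather than the tolerance: *how many LSQR steps does an outer iteration need?*

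Other inexact methods for the AVE carry similar restrictions. The semi-smooth Newton method of Bello Cruz, Ferreira and Prudente [1] assumes $\|A^{-1}\|<1/3$ and a relative inner residual below
$$\frac{1-3\|A^{-1}\|}{\|A^{-1}\|(\|A\|+3)}.\tag{1.4}$$
For the Picard iteration, which is (1.2) with $\gamma=2$, Yu, Chen and Han [20, Corollary 3.4] require a relative residual below
$$\frac{\sigma_{\min}(A)-1}{\|A\|+1}.\tag{1.5}$$
Both papers use LSQR in their computations, but their proofs use only the size of the residual. The Picard–HSS method [18] is analyzed for sufficiently many inner steps.

The closest results without error control concern linear inner iterations. Bredies and Sun [3] allow finitely many steps of suitable stationary solvers inside a Douglas–Rachford method for saddle-point problems. Xie, Qi and Han [19] solve generalized AVEs by taking one stochastic gradient step, of prescribed length, on each least squares subproblem. These arguments do not extend directly to LSQR. Its correction is $q_k(A^TA)A^Te(x^k)$, where the polynomial $q_k$ depends on $x^k$, and $q_k(A^TA)$ need not be positive definite. Birken [2] advocates coarse inner solves in fixed-point iterations, stopped relative to the current residual. Example 5.1 shows that such a rule alone does not ensure convergence for the AVE.

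We prove that LSQR, started at $x^k$, needs no stopping criterion. The main tool is the following inequality. If $\hat u$ results from any number of LSQR steps for $Az=g$ started at $u$, then there is a $\tau\ge\|A\|^{-2}$ such that
$$\|\hat u-v\|^2\le\bigl(1-\tau\sigma_{\min}^2(A)\bigr)\|u-v\|^2+\tau\bigl(\|Av-g\|^2-\|A\hat u-g\|^2\bigr)\quad\text{for all }v.$$
For one step this is a familiar inequality for the gradient method. For $v=A^{-1}g$ it expresses the decrease of the Euclidean error, known since Hestenes and Stiefel [9]. To our knowledge, the version for arbitrary $v$ and arbitrarily many steps is new. It lets us take for $v$ a solution of the AVE instead of the solution of the subproblem. The inner residual then enters with a favorable sign, so it does not have to be small.

Section 2 collects facts about LSQR, and Section 3 proves the inequality. Section 4 treats solvable and unsolvable AVEs, and then the methods of [1, 20]. Section 5 gives three examples that delimit the results, and Section 6 concludes.

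## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $S^*$ for the solution set of (1.1). Arithmetic is exact throughout. We often use $\||x|-|y|\|\le\|x-y\|$.

Suppose that $S^*\ne\emptyset$. Since $e$ is piecewise affine, Robinson's theorem [17] gives $\mu,\varepsilon>0$ such that $\operatorname{dist}(x,S^*)\le\mu\|e(x)\|$ whenever $\|e(x)\|\le\varepsilon$. Enlarging $\mu$ yields the following form.

**Lemma 2.1.** *If $S^*\neq\emptyset$ and $X$ is bounded, there is $\mu>0$ such that $\operatorname{dist}(x,S^*)\le\mu\|e(x)\|$ for all $x\in X$.*

In the rest of this section and in Section 3, $A$ is any square matrix with singular values in $[\ell,L]$, where $\ell>0$. Put $H=A^TA$ and $\kappa=L/\ell$.

Consider a system $Az=g$ and a starting point $u$ with residual $r=Au-g\ne0$. After $m\ge1$ steps, LSQR returns
$$\hat u=\operatorname{LSQR}_m(A,g;u):=u-p,$$
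where $p$ minimizes $\|r-Ap\|$ over $\operatorname{span}\{A^Tr,HA^Tr,\dots,H^{m-1}A^Tr\}$; see [15]. We write
$$\hat r=A\hat u-g=r-Ap,\qquad z=A^{-1}g,\qquad s=u-z.$$

Let $m_*$ be the number of eigenspaces of $H$ in which $s$ has a nonzero component. For $m\ge m_*$ we have $\hat u=z$. In what follows we therefore replace $m$ by $\min\{m,m_*\}$. Since $A^Tr=Hs$, there is a polynomial $q$ of degree at most $m-1$ such that
$$p=q(H)A^Tr,\qquad \hat u-z=\pi(H)s,\qquad \pi(t):=1-tq(t).\tag{2.1}$$

For a polynomial $f$, let $\mathcal E(f)=\langle s,f(H)s\rangle$. The optimality of $p$ means that $\mathcal E(t^2\pi f)=0$ whenever $\deg f\le m-1$. The functional $f\mapsto\mathcal E(t^2f)$ is integration against a positive measure with $m_*$ atoms in $[\ell^2,L^2]$. Thus $\pi$ is its orthogonal polynomial of degree $m$.

By the Gauss quadrature theorem [6], $\pi$ has simple zeros $\theta_1,\dots,\theta_m\in[\ell^2,L^2]$, and there are weights $w_j>0$ with
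$$\mathcal E(t^2f)=\sum_{j=1}^m w_jf(\theta_j)\qquad\text{whenever }\deg f\le2m-1.\tag{2.2}$$
When $m=m_*$, this rule is the measure itself. The link between conjugate gradients and quadrature goes back to [9].

We define the *effective step* of the run by
$$\tau:=q(\ell^2)=\frac{1-\pi(\ell^2)}{\ell^2}.\tag{2.3}$$
For $m=1$ it is the actual step length. The related number $q(0)=|\pi'(0)|$ is a standard tool in the regularization theory of conjugate gradients [8].

**Lemma 2.2.** *The following statements hold.*

1. *$L^{-2}\le\theta_j^{-1}\le\tau\le\ell^{-2}$ for every $j$.*
2. *$\|r-\lambda Ap\|^2=\|\hat r\|^2+(1-\lambda)^2\|Ap\|^2$ for every $\lambda\in\mathbb R$.*
3. *$\|p\|^2\le\tau\|Ap\|^2$.*
4. *$\|\hat r\|\le\|r\|/\cosh(2m/\kappa)$.*

*Proof.* Each factor of $\pi(\ell^2)=\prod_i(1-\ell^2/\theta_i)$ lies in $[0,1)$. Hence $0\le\pi(\ell^2)\le1-\ell^2/\theta_j$, which gives (1). Statement (2) follows from $\hat r\perp Ap$.

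Since $q(\theta_j)=1/\theta_j$, formula (2.2) gives
$$\|p\|^2=\mathcal E(t^2q^2)=\sum_j\frac{w_j}{\theta_j^2},\qquad \|Ap\|^2=\mathcal E(t^3q^2)=\sum_j\frac{w_j}{\theta_j}.$$
So (3) follows from (1).

Statement (4) is the classical Chebyshev bound. If $\kappa=1$, then $\hat r=0$. Otherwise, comparing $\pi$ with the Chebyshev polynomial of $[\ell^2,L^2]$, normalized to equal $1$ at $0$, gives
$$\|\hat r\|\le\|r\|\Big/\cosh\Bigl(m\log\frac{\kappa+1}{\kappa-1}\Bigr).$$
The logarithm is at least $2/\kappa$. ∎

## 3 A new look at the LSQR iterates

Proximal steps are commonly analyzed through an inequality that compares the old and new iterates with an arbitrary third point; see, for example, [7]. A complete run of LSQR satisfies an inequality of this kind.

**Theorem 3.1.** *Let $\hat u=\operatorname{LSQR}_m(A,g;u)$ with $m\ge1$, and let $\tau$ be given by (2.3). Then, for every $v\in\mathbb R^n$,*
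$$\|\hat u-v\|^2\le(1-\ell^2\tau)\|u-v\|^2+\tau\bigl(\|Av-g\|^2-\|\hat r\|^2\bigr).\tag{3.1}$$

*Proof.* Put $a=\ell^2$ and $\beta=\pi(a)=1-a\tau\ge0$. Define a polynomial $\chi$ of degree $m-1$ by
$$\pi(t)=\beta+(t-a)\chi(t).\tag{3.2}$$
Let $y=v-z$, and let $\Delta$ be the left side of (3.1) minus the right side. By (2.1),
$$\begin{aligned}
\Delta&=\|\pi(H)s-y\|^2-\beta\|s-y\|^2-\tau\langle y,Hy\rangle+\tau\mathcal E(t\pi^2)\\
&=\mathcal E\bigl((1+\tau t)\pi^2-\beta\bigr)-2\langle y,(H-aI)\chi(H)s\rangle-\tau\langle y,(H-aI)y\rangle.
\end{aligned}$$
The matrix $H-aI$ is positive semidefinite. Completing the square in $y$ therefore gives
$$\Delta\le\mathcal E(\psi),\qquad \psi(t):=(1+\tau t)\pi(t)^2-\beta+\tau^{-1}(t-a)\chi(t)^2.$$

We claim that $\psi$ has a zero of order at least two at the origin. From (3.2) and $\pi(0)=1$,
$$\chi(0)=-\tau,\qquad \pi'(0)=-\tau-a\chi'(0).$$
Consequently
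$$\psi(0)=1-\beta-a\tau=0,\qquad \psi'(0)=2\tau+2\pi'(0)+2a\chi'(0)=0.$$
As $\deg\psi\le2m+1$, the quotient $\psi/t^2$ is a polynomial of degree at most $2m-1$. Thus (2.2) applies and gives
$$\mathcal E(\psi)=\sum_{j=1}^m\frac{w_j}{\theta_j^2}\,\psi(\theta_j).$$

If $\theta_j=a$, then $\beta=0$ and $\psi(\theta_j)=0$. If $\theta_j>a$, then $\chi(\theta_j)=-\beta/(\theta_j-a)$, and Lemma 2.2(1) yields
$$\psi(\theta_j)=-\beta+\frac{\beta^2}{\tau(\theta_j-a)}=\frac{\beta(1-\tau\theta_j)}{\tau(\theta_j-a)}\le0.$$
Hence $\Delta\le0$. ∎

Since $0<\ell^2\tau\le1$, the theorem implies
$$\|\hat u-v\|\le\max\bigl\{\|u-v\|,\ \|Av-g\|/\ell\bigr\}.$$
The second entry of the maximum is the usual bound on the distance from $v$ to the exact solution. So whenever that bound shows that an exact solve does not move away from $v$, no truncated run of LSQR moves away from $v$ either.

## 4 The method and its convergence

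From now on $A$ is the matrix of (1.1), $L=\|A\|$ and $\ell=\sigma_{\min}(A)\ge1$.

**Algorithm 4.1 (Douglas–Rachford splitting with truncated LSQR).** Choose $x^0\in\mathbb R^n$ and $\gamma\in(0,2]$, and put $\lambda=\gamma/2$. For $k=0,1,\dots$, stop if $e(x^k)=0$. Otherwise choose any integer $m_k\ge1$ and set
$$\hat x^k=\operatorname{LSQR}_{m_k}\bigl(A,|x^k|+b;\,x^k\bigr),\qquad x^{k+1}=(1-\lambda)x^k+\lambda\hat x^k.$$

The integers $m_k$ may depend on the computation in any way. We consider runs that do not stop. Write $e_k=e(x^k)$, which is the initial residual of the $k$th inner run. Let $p_k,\hat r_k,q_k,\tau_k$ be the quantities of Section 2 for that run, and put
$$\eta_k=\frac{\|\hat r_k\|}{\|e_k\|},\qquad \eta=\sup_k\eta_k,\qquad t_k=\lambda\sum_{j<k}\tau_j.$$
Whatever the $m_k$ are, Lemma 2.2 gives
$$\eta\le\frac1{\cosh(2/\kappa)}<1,\qquad \|Ap_k\|^2=(1-\eta_k^2)\|e_k\|^2,\qquad \frac{\lambda k}{L^2}\le t_k\le\frac{\lambda k}{\ell^2}.\tag{4.1}$$

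Since $\Theta_k(x^k-\lambda p)=\gamma(e_k-Ap)$, the point $x^{k+1}=x^k-\lambda p_k$ is exactly what $m_k$ steps of LSQR produce for (1.2) from $x^k$. Algorithm 4.1 is thus the inexact method of [4], with this starting point and with its acceptance test removed. The choice $m_k\ge n$ gives the exact method.

We begin with its contractive properties.

**Theorem 4.1.** *For every $x^*\in S^*$ and every $k$,*
$$\|x^{k+1}-x^*\|^2\le\bigl(1-\lambda\tau_k(\ell^2-1)\bigr)\|x^k-x^*\|^2-\lambda\tau_k\|\hat r_k\|^2-\lambda(1-\lambda)\|p_k\|^2.\tag{4.2}$$
*Moreover,*
$$\begin{aligned}\|x^{k+1}-x^*\|^2+(1-\lambda)\|e_{k+1}\|^2\le{}&\|x^k-x^*\|^2+(1-\lambda)\|e_k\|^2\\&-\lambda(1-\lambda)(1-\eta_k^2)\|e_k\|^2.\end{aligned}\tag{4.3}$$

*Proof.* Apply Theorem 3.1 with $u=x^k$, $g=|x^k|+b$ and $v=x^*$. The vector $Ax^*-g=|x^*|-|x^k|$ has norm at most $\|x^k-x^*\|$. Hence
$$\|\hat x^k-x^*\|^2\le\bigl(1-\tau_k(\ell^2-1)\bigr)\|x^k-x^*\|^2-\tau_k\|\hat r_k\|^2.$$
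Substituting this in the identity
$$\|x^{k+1}-x^*\|^2=(1-\lambda)\|x^k-x^*\|^2+\lambda\|\hat x^k-x^*\|^2-\lambda(1-\lambda)\|p_k\|^2$$
proves (4.2).

Next, $e_{k+1}=e_k-\lambda Ap_k-(|x^{k+1}|-|x^k|)$, so
$$\|e_{k+1}\|\le\rho_k+\lambda\|p_k\|,\qquad \rho_k:=\|e_k-\lambda Ap_k\|.\tag{4.4}$$
By Lemma 2.2(2),
$$\rho_k^2=\|\hat r_k\|^2+(1-\lambda)^2\|Ap_k\|^2=\|e_k\|^2-\lambda(2-\lambda)\|Ap_k\|^2.$$
The first expression and Lemma 2.2(3) give
$$\rho_k^2\|p_k\|^2\le\|Ap_k\|^2\bigl(\tau_k\|\hat r_k\|^2+(1-\lambda)^2\|p_k\|^2\bigr).$$
By the arithmetic–geometric mean inequality,
$$2(1-\lambda)\rho_k\|p_k\|\le(1-\lambda)^2\|Ap_k\|^2+\tau_k\|\hat r_k\|^2+(1-\lambda)^2\|p_k\|^2.$$
Now square (4.4) and multiply by $1-\lambda$. Using the last bound and the second expression for $\rho_k^2$, we obtain
$$(1-\lambda)\|e_{k+1}\|^2\le(1-\lambda)\|e_k\|^2-\lambda(1-\lambda)\|Ap_k\|^2+\lambda\tau_k\|\hat r_k\|^2+\lambda(1-\lambda)\|p_k\|^2.$$
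Adding (4.2) cancels the last two terms, and (4.1) gives (4.3). ∎

**Theorem 4.2.** *Let $\|A^{-1}\|\le1$, $S^*\ne\emptyset$ and $\gamma\in(0,2)$. For every $x^0$ and all choices of $m_k\ge1$, the sequence $\{x^k\}$ converges R-linearly to a solution of (1.1). More precisely, the quantities*
$$V_k=\operatorname{dist}^2(x^k,S^*)+(1-\lambda)\|e_k\|^2$$
*satisfy*
$$V_{k+1}\le\Bigl(1-\frac{\gamma(2-\gamma)(1-\eta^2)}{4(\mu^2+1)}\Bigr)V_k,\tag{4.5}$$
*where $\mu$ depends only on $A$, $b$ and $x^0$.*

*Proof.* Fix $\bar x\in S^*$. By (4.2), all iterates lie in the closed ball with center $\bar x$ and radius $\|x^0-\bar x\|$. Let $\mu$ be the constant of Lemma 2.1 for this ball. Then $V_k\le(\mu^2+1)\|e_k\|^2$.

In (4.3), take for $x^*$ a solution nearest to $x^k$. This gives
$$V_{k+1}\le V_k-\lambda(1-\lambda)(1-\eta^2)\|e_k\|^2,$$
and (4.5) follows. For the same $x^*$ and all $j\ge k$, (4.2) implies
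$$\|x^j-x^k\|\le2\|x^k-x^*\|\le2\sqrt{V_k}.$$
Since $\eta<1$, the sequence is Cauchy. Its limit lies in $S^*$, at distance at most $2\sqrt{V_k}$ from $x^k$. ∎

For $\|A^{-1}\|<1$ we can give an explicit rate, which also covers the Picard iteration. Inequality (4.2) alone would be wasteful, because $\tau_k$ can be small even after an accurate solve. In such an iteration, however, the residual decreases instead.

**Theorem 4.3.** *Let $\|A^{-1}\|<1$ and $\gamma\in(0,2]$. Let $x^*$ be the solution of (1.1), and put $\omega=(\ell^2-1)/(\ell^2+\eta)$. Then*
$$\|x^k-x^*\|\le\Bigl(\frac{L+1}{\ell-1}\Bigr)^{\omega}\exp\Bigl(-\frac{\gamma(1-\eta)\omega}{4}\,k\Bigr)\|x^0-x^*\|.\tag{4.6}$$

*Proof.* By (4.2),
$$\|x^k-x^*\|\le\exp\Bigl(-\frac{\ell^2-1}{2}\,t_k\Bigr)\|x^0-x^*\|.\tag{4.7}$$
To bound the residual, note that
$$\rho_k=\|(1-\lambda)e_k+\lambda\hat r_k\|\le(1-\lambda+\lambda\eta_k)\|e_k\|.$$
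By Lemma 2.2(3) and (4.1),
$$\|p_k\|\le\sqrt{\tau_k(1-\eta_k^2)}\,\|e_k\|\le\tfrac12\bigl[(1-\eta_k)+(1+\eta_k)\tau_k\bigr]\|e_k\|.$$
Inserting both bounds in (4.4), and then using $\eta_k\le\eta$, gives
$$\|e_{k+1}\|\le\Bigl(1+\frac\lambda2\bigl[(1+\eta)\tau_k-(1-\eta)\bigr]\Bigr)\|e_k\|.$$
Since $(\ell-1)\|x-x^*\|\le\|e(x)\|\le(L+1)\|x-x^*\|$ for all $x$, it follows that
$$\|x^k-x^*\|\le\frac{L+1}{\ell-1}\exp\Bigl(\frac{1+\eta}{2}\,t_k-\frac{\lambda(1-\eta)}{2}\,k\Bigr)\|x^0-x^*\|.\tag{4.8}$$
Raise (4.7) to the power $1-\omega$, raise (4.8) to the power $\omega$, and multiply. The terms in $t_k$ cancel because $(1-\omega)(\ell^2-1)=\omega(1+\eta)$. ∎

**Remark 4.1.** For $A=\ell I$ with $b>0$ and $x^0>0$, the exact method contracts by precisely $1-\lambda(1-1/\ell)$. As $\ell\downarrow1$, its rate exponent is asymptotic to $\lambda(\ell-1)$. The exponent in (4.6) is asymptotic to
$$\frac{1-\eta}{1+\eta}\,\lambda(\ell-1).$$
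So merely halving each inner residual retains, in this limit, at least a third of the worst-case rate of the exact method. By Lemma 2.2(4), this takes at most $\lceil\kappa\rceil$ LSQR steps. The tolerance (1.5) tends to zero in the same limit.

We turn to the case $S^*=\emptyset$, which forces $\ell=1$. Divergence is stated in [4] under the tolerance (1.3). We obtain the speed and the direction of divergence, with no tolerance. The direction is described by the next lemma, whose proof constructs an invariant half-line in the sense of Kohlberg [10].

**Lemma 4.1.** *Let $\|A^{-1}\|=1$ and $S^*=\emptyset$. Then $\delta:=\min_x\|e(x)\|$ is attained and positive. The vector $h:=-A^{-1}e(v)$ is the same for all minimizers $v$, and*
$$Ah=|h|,\qquad A^TAh=h,\qquad \|h\|=\delta,\qquad \langle b,|h|\rangle=\delta^2.$$
*Furthermore,*
$$\langle|h|,e(x)\rangle\le-\delta^2\qquad\text{for all }x.\tag{4.9}$$

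*Proof.* The range of $e$ is a finite union of polyhedra, hence closed. So a minimizer $v$ exists and $\delta>0$. Clearly $\|h\|\le\delta$. We have
$$e(v+h/2)=\tfrac12e(v)+w,\qquad w:=|v|-|v+h/2|,\qquad \|w\|\le\tfrac12\|h\|\le\tfrac12\delta.$$
The left side has norm at least $\delta$. This forces $\|h\|=\delta$ and $w=\frac12e(v)$, so $e(v+h/2)=e(v)$. By induction, $e(v+jh/2)=e(v)$ for all integers $j\ge0$. Dividing by $j$ and letting $j\to\infty$ gives $Ah=|h|$.

In particular $\|Ah\|=\|h\|$. Since $A^TA-I$ is positive semidefinite, $A^TAh=h$. Therefore
$$\langle|h|,e(x)\rangle=\langle h,x\rangle-\langle|h|,|x|\rangle-\langle|h|,b\rangle\le-\langle|h|,b\rangle.$$
Equality holds at $x=v+jh/2$ for large $j$, because then $h_ix_i\ge0$ for all $i$. At that point $e(x)=e(v)=-|h|$. This proves $\langle b,|h|\rangle=\delta^2$ and (4.9).

Finally, (4.9) and the Cauchy–Schwarz inequality show that every minimizer has residual $-|h|$. ∎

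By (4.9), $h$ certifies that the AVE has no solution. Also, $b-|h|$ is the nearest right-hand side for which it has one.

**Theorem 4.4.** *Let $\|A^{-1}\|=1$, $S^*=\emptyset$ and $\gamma\in(0,2]$. For every $x^0$ and all choices of $m_k\ge1$, we have $x^k/t_k\to h$. In particular,*
$$\frac{\gamma\delta}{2L^2}\le\liminf_{k\to\infty}\frac{\|x^k\|}{k}\le\limsup_{k\to\infty}\frac{\|x^k\|}{k}\le\frac{\gamma\delta}{2},\qquad \frac{x^k}{\|x^k\|}\to\frac h\delta,\qquad \frac{\langle b,|x^k|\rangle}{\|x^k\|}\to\delta.$$

*Proof.* Since $Hh=h$ and $q_k(1)=\tau_k$, relations (2.1) and (4.9) give
$$\langle h,p_k\rangle=\tau_k\langle Ah,e_k\rangle\le-\tau_k\delta^2.$$
Summing over the iterations, we get
$$\langle h,x^k-x^0\rangle\ge\delta^2t_k.\tag{4.10}$$
Let $v$ minimize $\|e(\cdot)\|$ and put $D_k=\|x^k-v\|$. By (4.1) and (4.10), $D_k\to\infty$.

We have $\|Av-|x^k|-b\|\le D_k+\delta$. Theorem 3.1 and the convexity of the squared norm therefore yield
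$$D_{k+1}^2\le(1-\lambda\tau_k)D_k^2+\lambda\tau_k(D_k+\delta)^2=D_k^2+\lambda\tau_k(2\delta D_k+\delta^2).$$
For large $k$ this implies
$$D_{k+1}\le D_k+\lambda\tau_k\Bigl(\delta+\frac{\delta^2}{2D_k}\Bigr).$$
Since $D_k\to\infty$ and $t_k\to\infty$, we conclude that $\limsup\|x^k\|/t_k\le\delta$. Together with (4.10), this gives
$$\limsup_{k\to\infty}\Bigl\|\frac{x^k}{t_k}-h\Bigr\|^2\le\delta^2-2\delta^2+\delta^2=0.$$
The other assertions follow from (4.1) and Lemma 4.1. ∎

For the exact method, the existence of a limiting direction also follows from Pazy's theorem [16] on the iterates of a fixed nonexpansive map. That theorem does not cover truncated solves.

Finally, Theorem 3.1 allows the matrix of the subproblem to vary, so it applies to other outer iterations. Put $D(x)=\operatorname{diag}(\operatorname{sign}x)$.

**Theorem 4.5.** *Each of the following iterations, stopped if it reaches the solution, converges Q-linearly to the unique solution, for every $x^0$ and all choices of $m_k\ge1$.*

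(i) *The semi-smooth Newton iteration for (1.1),*
$$x^{k+1}=\operatorname{LSQR}_{m_k}\bigl(A-D(x^k),\,b;\,x^k\bigr),$$
*provided that $\|A^{-1}\|<1/3$.*

(ii) *The matrix splitting iteration for $(M-N)x-B|x|=b$,*
$$x^{k+1}=\operatorname{LSQR}_{m_k}\bigl(\Omega+M,\,(\Omega+N)x^k+B|x^k|+b;\,x^k\bigr),$$
*provided that $\|(\Omega+M)^{-1}\|\,(\|\Omega+N\|+\|B\|)<1$.*

*Proof.* In both cases a unique solution $x^*$ exists by the contraction principle. Write the subproblem as $A_kx=g_k$. We claim that there are constants $c<\ell'\le L'$ such that the singular values of $A_k$ lie in $[\ell',L']$ and
$$\|A_kx^*-g_k\|\le c\|x^k-x^*\|.\tag{4.11}$$

In (ii), take $c=\|\Omega+N\|+\|B\|$, and let $\ell'$ and $L'$ be the extreme singular values of $\Omega+M$.

In (i), take $c=2$, $\ell'=\ell-1$ and $L'=L+1$. Here $A_kx^*-b=|x^*|-D(x^k)x^*$. Its $i$th entry vanishes if $x_i^kx_i^*>0$. Otherwise it has modulus at most $2|x_i^*|\le2|x_i^k-x_i^*|$. This proves the claim.

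By (4.11), the initial residual $A_kx^k-g_k$ is nonzero unless $x^k=x^*$. Theorem 3.1 and Lemma 2.2(1) now give
$$\|x^{k+1}-x^*\|^2\le\Bigl(1-\frac{\ell'^2-c^2}{L'^2}\Bigr)\|x^k-x^*\|^2.\qquad∎$$

Part (i) keeps the hypothesis on $A$ under which [1] analyzes Mangasarian's iteration [12], and drops (1.4). Part (ii) keeps only the hypothesis for the exact method [20, Theorem 2.1], and drops the tolerance condition of [20, Theorem 3.1].

## 5 Examples

The first example shows that our results cannot be deduced from the size of the inner residuals.

**Example 5.1 (GMRES in place of LSQR).** Let $0<\varphi<\pi/2$ and $1<\ell<1/\cos\varphi$. Let $A$ be $\ell$ times the rotation of $\mathbb R^2$ through $\varphi$. Choose $x^*>0$ and put $b=Ax^*-x^*$. Then $x^*$ is the unique solution of (1.1).

One step of GMRES from $x^k$ gives the correction $p_k=ce_k$, where $c=\cos\varphi/\ell$. Its relative residual is exactly $\sin\varphi$. Identify $\mathbb R^2$ with $\mathbb C$. As long as $x^k$ has nonnegative entries,
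$$x^{k+1}-x^*=\bigl(1+\lambda c(1-\ell\cos\varphi-\mathrm i\,\ell\sin\varphi)\bigr)(x^k-x^*).$$
The multiplier has real part greater than $1$, so $x^*$ is repelling for every $\gamma>0$. Any limit of the iteration must solve (1.1). Hence it does not converge unless it lands exactly on $x^*$. The relative residual $\sin\varphi$ can be made arbitrarily small.

The second example explains our choice of norm. The analysis in [4] is based on the decrease of $\|A(x^k-x^*)\|$, which does not survive truncation.

**Example 5.2 (equality in (4.2)).** Take
$$A=\begin{pmatrix}0&2\\1&0\end{pmatrix},\qquad b=0,\qquad x^*=0,\qquad x^0=(1,0)^T,\qquad \gamma=1,\qquad m_0=1.$$
Then $\ell=1$, $\tau_0=5/17$, and
$$p_0=\tfrac1{17}(5,-10)^T,\qquad \hat r_0=\tfrac1{17}(3,12)^T,\qquad x^1=\tfrac1{34}(29,10)^T.$$
Both sides of (4.2) equal $941/1156$. On the other hand,
$$\|Ax^1\|^2=\frac{1241}{1156}>1=\|Ax^0\|^2.$$

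The last example shows that it is not enough for the exact iteration to be a contraction. For $Ax-B|x|=b$, Theorem 4.5(ii) covers the Picard iteration when $\|A^{-1}\|\|B\|<1$. The exact iteration already converges when $\|A^{-1}B\|<1$, but the truncated one need not.

**Example 5.3 (a cycle with $\|A^{-1}B\|<1$).** Let $A=\operatorname{diag}(1,L)$, $d=(4,-2)^T$ and $z=(1,4)^T$. Put
$$\hat d=\operatorname{LSQR}_1(A,Az;d)=d-\frac{1+4L^4}{1+4L^6}\,(3,-6L^2)^T.$$
As $L\to\infty$, $\hat d\to(4,4)^T$. For large $L$, define a matrix $C$ by $Cd=z$ and $C\hat d=-d$. The Gram matrix of $(d,\hat d)$ minus that of $(z,-d)$ tends to the positive definite matrix
$$\begin{pmatrix}3&4\\4&12\end{pmatrix}.$$
Thus $\|C\|<1$ for large $L$.

Fix such an $L$ and put $B=AC$. Choose $x^*$ so that $x^*\pm d$ and $x^*\pm\hat d$ are positive, and set $b=(A-B)x^*$. Start the Picard iteration at $x^*+d$, and alternate between one and two LSQR steps. Two steps solve the subproblem exactly. The errors therefore run through $d,\hat d,-d,-\hat d$ forever.

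## 6 Conclusions

Inexact Douglas–Rachford methods are usually justified by making the inner errors summable [5] or small relative to a residual [4, 11]. For the AVE with $\|A^{-1}\|\le1$, neither is needed when LSQR is started from the current iterate. With $\gamma\in(0,2)$ and any positive numbers of inner steps:

(i) if the AVE is solvable, the iterates are Fejér monotone and converge linearly to a solution;

(ii) if it is not, they diverge at linear speed, and their limiting direction determines a certificate of unsolvability and the nearest solvable right-hand side.

The number of inner steps can therefore be chosen on grounds of cost alone. Our proofs assume exact arithmetic, and they do not treat the preconditioned variant $G\ne I$ of [4].
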